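\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Equal Treatment of Equals and Ordinal Efficiency: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This paper gives a short proof of a theorem of Okumura (2025) on lotteries
over multi-unit assignments. In his finite model, preferences over bundles
are strict, and equals are agents who share a preference order and are
interchangeable in the constraints. The theorem states that, under general
upper bounds, an ordinally efficient lottery is obtained by running serial
dictatorship with each group of equals listed consecutively and then
shuffling the bundles uniformly within each group. We write down utilities,
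common to equals, whose sum the serial dictatorship outcome maximizes, and we
verify this by a one-line estimate. Shuffling leaves the sum unchanged, so
the theorem follows. The argument replaces the two nested inductions of the
original proof and uses no outside result.

\newpage

\section{Introduction}

This paper concerns the compatibility of two requirements on a lottery over
assignments of indivisible objects. Equal treatment of equals (ETE) asks that
equals face the same distribution over bundles. Ordinal efficiency (OE) asks
that no other lottery be a Pareto improvement in the sense of first-order
stochastic dominance.

Okumura (2025) secures ETE by shuffling bundles uniformly within each group
of equals, an operation that he calls the ETE reassignment. His equals have
the same strict preferences and are interchangeable in the constraints. Even
so, the shuffle can destroy OE, and his two theorems identify cases in which
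it does not. The first covers lotteries that minimize the expected sum of
ranks, and it yields the existence of a lottery with both properties. The
second is constructive and carries most of the difficulty. It assumes general
upper bounds, meaning that taking objects away never violates feasibility. It
covers the outcome of serial dictatorship whenever each group of equals
occupies consecutive places in the priority list.

The original proof of the second theorem fixes a lottery that weakly
dominates the shuffled outcome and determines its support. An outer induction
runs over the groups, and an inner induction runs over the distinct bundles
that a group receives. Each step bounds the number of agents who can hold a
given bundle, compares that bound with an expectation, and concludes that the
bound is attained in every realization.

We avoid this analysis by showing that the second theorem holds for the same
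reason as the first: the outcome maximizes a sum of utilities that does not
distinguish between equals. Write down the first group's ranking of the
bundles, then the second group's, and so on, and let utility fall by a factor
of $|A|+1$ at each entry, where $|A|$ is the number of agents. Take any
feasible assignment and sort the bundles within each group from best to
worst. The first agent whose bundle differs from her serial dictatorship
bundle is worse off, and her loss exceeds all that the later agents receive.
This single comparison of two pure assignments takes the place of both
inductions, and agents who hold identical bundles need no special treatment.

We prove both theorems under their original assumptions. The simplification
concerns the second; for the first, we only condense Okumura's argument.

\section{Related Literature}

The model, the ETE reassignment and Theorems 1 and 2 below are due to Okumura
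(2025).\footnote{Numbered results of Okumura (2025) refer to the revised
version that cites Okumura (2026). Our Theorems 1 and 2 carry the same numbers
as his.} We know of no other proof of his Theorem 2. Okumura (2026) applies
the ETE reassignment to unit-demand school choice, where he argues through
improvement cycles and rank minimization.

The tools that we use are familiar. First, OE was introduced by Bogomolnaia
and Moulin (2001), and a lottery that maximizes a sum of expected utilities
consistent with the preferences is well known to be OE. McLennan (2002) proves
the converse for unit demand, and Carroll (2010) generalizes it. We need only
the easy direction, which we prove. That direction also underlies the
rank-based mechanisms of Featherstone (2020), and our Lemma 1 is Okumura's
argument for his Theorem 1 with ranks replaced by general utilities.

Second, geometrically decreasing weights are a standard way to turn a
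lexicographic objective into a sum. They are used, for example, to reduce
rank-maximal matching to maximum weight matching; see Irving et al. (2006) and
Michail (2007). Third, looking at the first agent whose bundle changes is the
usual way to show that serial dictatorship is efficient, as in Proposition 4
of Okumura (2025).

Our contribution is to combine these tools. The usual weights for serial
dictatorship put each agent on her own scale, and so they do not survive a
shuffle. We put each \textit{group} on one scale and recover the order of the
agents within a group by sorting.

Two further studies treat related questions. Harless and Phan (2022) ask which
mixtures of serial dictatorships are OE under unit demand. Kawase et al.
(2022) consider additive preferences with downward-closed constraints on each
agent's bundle, and they show that an efficient and envy-free lottery exists
when all agents are identical.

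\section{Model}

We recall the setting of Okumura (2025). The set $A$ of agents and the set $O$
of object types are finite. A \textbf{pure assignment} is a matrix
$z\in \mathbb{Z}_{+}^{A\times O}$, and its row $z_{a}$ is the bundle of agent
$a$. The feasible pure assignments form a non-empty finite set $Y$. A finite
set $X\subseteq \mathbb{Z}_{+}^{O}$ of bundles contains every row of every
member of $Y$. Each agent $a$ has a strict linear order $\succ _{a}$ on $X$,
with weak version $\succsim _{a}$. The \textbf{rank} of $x$ for $a$ is
\begin{equation*}
r(x;a)=\left\vert \{x^{\prime }\in X\mid x^{\prime }\succsim _{a}x\}\right\vert
\in \{1,\ldots ,|X|\}.
\end{equation*}

The agents are partitioned into \textbf{groups of equals}
$A_{1},\ldots ,A_{N}$, subject to two standing assumptions.

\begin{description}
\item[Assumption 1] Members of the same group have the same preference order.

\item[Assumption 2] Swapping the bundles of two members of the same group
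turns a member of $Y$ into a member of $Y$.
\end{description}

Let $\Pi $ be the set of permutations of $A$ that map each group to itself.
For $z\in Y$ and $\pi \in \Pi $, define $z^{\pi }$ by
$z_{\pi (a)}^{\pi }=z_{a}$, and say that $z^{\pi }$ is \textbf{derived from}
$z$. Each $\pi \in \Pi $ is a product of swaps within groups, so
$z^{\pi }\in Y$.

An \textbf{assignment} is a lottery $\sigma $ over $Y$. We write $\Sigma $ for
the set of assignments and $\sigma ^{y}$ for the point mass at $y$. The
probability that $a$ obtains $x$ or better is
\begin{equation*}
\bar{F}_{a}(x,\sigma )=\sum_{z\in Y:\ z_{a}\succsim _{a}x}\sigma (z).
\end{equation*}
We say that $\sigma ^{\prime }$ \textbf{ordinally dominates} $\sigma $ if
$\bar{F}_{a}(x,\sigma ^{\prime })\geq \bar{F}_{a}(x,\sigma )$ for all $a$ and
$x$, with at least one strict inequality. An assignment that no member of
$\Sigma $ ordinally dominates is \textbf{OE}. An assignment satisfies
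\textbf{ETE} if the bundles of any two equals have the same distribution.

The \textbf{ETE reassignment} $\epsilon (\sigma )$ is the distribution of
$z^{\pi }$, where $z$ is drawn from $\sigma $ and $\pi $ is drawn
independently and uniformly from $\Pi $. It satisfies ETE, because every agent
ends up with the bundle that $z$ gives to a uniformly chosen member of her
group.

\section{Ordinal Efficiency and Welfare Maximization}

Call functions $u_{a}:X\rightarrow \mathbb{R}$, $a\in A$, a \textbf{symmetric
utility profile} if $x\succ _{a}x^{\prime }$ implies
$u_{a}(x)>u_{a}(x^{\prime })$, and $u_{a}=u_{b}$ whenever $a$ and $b$ are
equals. The associated \textbf{welfare} is
\begin{equation*}
W(z)=\sum_{a\in A}u_{a}(z_{a}),\qquad
W(\sigma )=\sum_{z\in Y}\sigma (z)W(z).
\end{equation*}

\begin{lemma}
Fix a symmetric utility profile. If $\sigma $ maximizes $W$ over $\Sigma $,
then $\sigma $ is OE, and $\epsilon (\sigma )$ also maximizes $W$ and is OE.
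\end{lemma}

\textbf{Proof.} Let $x^{1}\succ _{a}\cdots \succ _{a}x^{K}$ list $X$ in the
order of agent $a$. Her expected utility under any assignment $\tau $ is
\begin{equation*}
u_{a}(x^{K})+\sum_{i=1}^{K-1}\left( u_{a}(x^{i})-u_{a}(x^{i+1})\right)
\bar{F}_{a}(x^{i},\tau ).
\end{equation*}
The coefficients are positive, and $\bar{F}_{a}(x^{K},\tau )=1$ for every
$\tau $. Hence ordinal domination strictly raises $W$, and every maximizer is
OE. Since equals have the same utility function, $W(z^{\pi })=W(z)$ for all
$\pi \in \Pi $. Thus $W(\epsilon (\sigma ))=W(\sigma )$, and
$\epsilon (\sigma )$ is a maximizer as well. \textbf{Q.E.D.}

\subsection{General existence result}

An assignment is \textbf{rank-minimizing efficient (RE)} if it minimizes the
expectation of $\sum_{a}r(z_{a};a)$ over $\Sigma $.

\begin{theorem}[Okumura, 2025]
Under Assumptions 1 and 2, the ETE reassignment of an RE assignment is RE, and
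some assignment satisfies ETE, RE and OE at once.
\end{theorem}

\textbf{Proof.} By Assumption 1, $u_{a}(x)=-r(x;a)$ is a symmetric utility
profile, and the maximizers of its welfare are the RE assignments. Since $Y$
is finite and non-empty, a maximizer exists. Apply Lemma 1, and recall that
every ETE reassignment satisfies ETE. \textbf{Q.E.D.}

\subsection{General upper bounds}

The set $Y$ satisfies the \textbf{general upper bounds constraint} if it
contains every pure assignment that is entrywise at most one of its members.

Given a priority list, name the agents $1,\ldots ,m$ in its order, where
$m=|A|$. \textbf{Serial dictatorship} chooses $y_{1},\ldots ,y_{m}$ in turn,
letting $y_{t}$ be the $\succ _{t}$-best bundle $x\in X$ such that
\begin{equation}
(y_{1},\ldots ,y_{t-1},x,\mathbf{0},\ldots ,\mathbf{0})\in Y.  \label{sd}
\end{equation}
Under general upper bounds, $x=\mathbf{0}$ is available at every step, so the
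outcome $y\in Y$ is well defined. The list satisfies \textbf{consecutive
equals} if every group is an interval of $\{1,\ldots ,m\}$. The following is
the main theorem.

\begin{theorem}[Okumura, 2025]
Suppose that Assumptions 1 and 2 and the general upper bounds constraint hold.
For every priority list with consecutive equals, the serial dictatorship
outcome $y$ has an OE reassignment $\epsilon (\sigma ^{y})$.
\end{theorem}

\textbf{Proof.} Number the groups in the order in which they appear in the
list, and set
\begin{equation}
u_{a}(x)=(m+1)^{-n|X|-r(x;a)}\qquad \text{for }a\in A_{n}\text{ and }x\in X.
\label{u}
\end{equation}
This is a symmetric utility profile by Assumption 1. By Lemma 1, it suffices
to show that $W(z)\leq W(y)$ for every $z\in Y$.

Permuting bundles within groups preserves both feasibility and $W$. We may
therefore assume that, within each group, $z$ gives weakly better bundles to
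earlier agents. The groups are intervals, and every utility level in $A_{n}$
exceeds every utility level in $A_{n+1}$. Hence
\begin{equation}
u_{1}(z_{1})\geq u_{2}(z_{2})\geq \cdots \geq u_{m}(z_{m}).  \label{sorted}
\end{equation}

If $z=y$, we are done. Otherwise, let $t$ be the first agent with
$z_{t}\neq y_{t}$. Emptying the bundles of the agents after $t$ keeps $z$
feasible, so $x=z_{t}$ satisfies (\ref{sd}). Thus $y_{t}\succ _{t}z_{t}$, and
(\ref{u}) gives $u_{t}(y_{t})\geq (m+1)\,u_{t}(z_{t})$. By (\ref{sorted}) and
the positivity of the utilities,
\begin{equation}
\sum_{a\geq t}u_{a}(z_{a})\;\leq \;m\,u_{t}(z_{t})\;<\;u_{t}(y_{t})\;\leq
\;\sum_{a\geq t}u_{a}(y_{a}).  \label{key}
\end{equation}
The agents before $t$ have the same bundles in $z$ and $y$, so $W(z)<W(y)$.
\textbf{Q.E.D.}\newline

The consecutive equals condition enters only through (\ref{sorted}). It cannot
be dropped, as the following example shows. The example is Example 5 of
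Okumura (2025), who attributes it to Minoru Kitahara.

\subsubsection*{Example 1}

There are two groups of three agents and one object type $o$. The only bundles
are $o$ and $\mathbf{0}$, and everyone prefers $o$. A set of recipients is
feasible if it has at most two members or lies inside one group. If the list
begins with one agent from each group, then only these two are served, and the
shuffle gives everyone $o$ with probability $1/3$. Tossing a fair coin and
serving a whole group raises this probability to $1/2$.

If instead all of $A_{1}$ comes first, then exactly its members are served.
Formula (\ref{u}) values $o$ and $\mathbf{0}$ at $7^{-3}$ and $7^{-4}$ in
$A_{1}$, and at $7^{-5}$ and $7^{-6}$ in $A_{2}$. Serving $A_{1}$ maximizes
$W$, since dropping one of its members costs more than $A_{2}$ can gain in
total.

\section{Concluding Remarks}

Theorems 1 and 2 both come down to maximizing a sum of utilities that treats
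equals alike. They differ only in the utilities, which are linear in the rank
for the former and geometric for the latter. The numbers in (\ref{u}) serve
only as a certificate, and the mechanism never computes them. We close with
two observations that can be read off the proof.

\begin{remark}
Under the hypotheses of Theorem 2, every lottery over pure assignments derived
from $y$ is OE, and one such lottery satisfies ETE with a support of size at
most $|A|-N+1$.
\end{remark}

\textbf{Proof.} Every pure assignment derived from $y$ maximizes the welfare
given by (\ref{u}), so the first claim follows from Lemma 1. For the second,
draw one number $U$ uniformly from $[0,1)$, and shift the bundles of each
group $A_{n}$ cyclically by $\lfloor U|A_{n}|\rfloor $ places. Each shift is
uniformly distributed, so ETE holds. The outcome changes only when $U$ crosses
a point $k/|A_{n}|$ with $0<k<|A_{n}|$, and there are at most
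$\sum_{n}(|A_{n}|-1)=|A|-N$ such points. \textbf{Q.E.D.}

\begin{remark}
Keep Assumptions 1 and 2 and consecutive equals, but drop the general upper
bounds constraint. Let $y_{t}$ be the $\succ _{t}$-best bundle $x$ such that
$(y_{1},\ldots ,y_{t-1},x)$ extends to some member of $Y$. Then
$\epsilon (\sigma ^{y})$ is OE.
\end{remark}

\textbf{Proof.} In the proof of Theorem 2, general upper bounds were used only
to obtain $y_{t}\succ _{t}z_{t}$. This now holds because $z$ itself extends
$(y_{1},\ldots ,y_{t-1},z_{t})$. The rest of the proof is unchanged.
\textbf{Q.E.D.}\newline

The rule in Remark 2 has to decide whether a partial assignment can be
completed, and we make no claim about the cost of doing so. Under general
upper bounds, that decision is the single feasibility check (\ref{sd}), and
the two rules coincide.

\section*{References}

\begin{description}
\item Bogomolnaia, A., Moulin, H. 2001. A new solution to the random
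assignment problem. Journal of Economic Theory 100, 295--328.

\item Carroll, G. 2010. An efficiency theorem for incompletely known
preferences. Journal of Economic Theory 145, 2463--2470.

\item Featherstone, C. 2020. Rank efficiency: Modeling a common policymaker
objective. Unpublished paper.

\item Harless, P., Phan, W. 2022. Efficient mixtures of priority rules for
assigning objects. Games and Economic Behavior 132, 73--89.

\item Irving, R.W., Kavitha, T., Mehlhorn, K., Michail, D., Paluch, K. 2006.
Rank-maximal matchings. ACM Transactions on Algorithms 2(4), 602--610.

\item Kawase, Y., Sumita, H., Yokoi, Y. 2022. Random assignment of indivisible
goods under constraints. arXiv:2208.07666.

\item McLennan, A. 2002. Ordinal efficiency and the polyhedral separating
hyperplane theorem. Journal of Economic Theory 105, 435--449.

\item Michail, D. 2007. Reducing rank-maximal to maximum weight matching.
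Theoretical Computer Science 389, 125--132.

\item Okumura, Y. 2025. Equal treatment of equals and efficiency in
probabilistic assignments. arXiv:2508.14522.

\item Okumura, Y. 2026. A simple method for school choice lotteries.
arXiv:2605.06721.
\end{description}

\end{document}
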